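# NEAR-OPTIMAL QUANTUM TRAINING OF RADIAL BASIS FUNCTION NETWORKS

Claude

*Autonomous unpublished manuscript*

The weights of a radial basis function (RBF) network solve a linear system, and Shao [Quantum Inf. Comput. 19, 609, 2019] gave quantum algorithms that prepare them as a quantum state. Suppose the centers are the $M$ training samples and the matrix of the network has smallest eigenvalue $\mu$. Shao's bound is then cubic in $M/\mu$ and quartic in the inverse precision $1/\epsilon$. We prepare the same state with $O(\sqrt{M/\mu}\,\log^3(M/\mu\epsilon))$ queries to the training set. This is below the bounds given by present quantum linear solvers by the square root of the condition number. Up to logarithms, it is optimal for the class of positive definite radial functions. For the Gaussian, the same bound holds up to logarithms for the circuit depth in any dimension, and for the number of gates in fixed dimension. The key step is to let one query act on many copies of the state. When the centers come from K-means, we also bring the condition number under a square root, which is optimal for two centers.

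*Keywords*: quantum algorithm, radial basis function network, quantum linear solver, query complexity

## 1 Introduction

### 1.1 Background

Many kernel methods, including RBF interpolation, kernel ridge regression and Gaussian process regression, are trained by solving a linear system

$$A\mathbf w=\mathbf r \tag{1.1}$$

in which $A$ is a Gram matrix of feature vectors. Following the HHL algorithm [2], the quantum version of the task is to prepare the normalized state $|\mathbf w\rangle$.

Shao [1] studied this task for Gaussian RBF networks with $M$ samples in $\mathbf R^N$. Write $\kappa$ for the condition number of $A$. When the centers are the samples, [1, theorem 3] states the cost $O(\kappa^3\log(MN)/\epsilon^4)$. For $K$ centers found by K-means, [1, theorem 2] states $O(\epsilon^{-5}\sqrt M\kappa^3(K+\kappa(X))\log(MN))$, where $X$ is the sample matrix.

The first bound needs a correction. The operator simulated in [1] is $A/M$, so its $\kappa$ has to be read as $M/\mu$, where $\mu$ is the smallest eigenvalue of $A$. With the ordinary condition number the bound is false, as proposition 2 will show.

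Later work applied block-encodings and related methods to Gaussian kernel systems [3,4], and the general solvers have since become optimal [5,6]. The table lists the best worst-case bounds we can obtain from this literature when the centers are the samples. Logarithms are omitted, and the earlier methods are given $|\mathbf r\rangle$ for free.

| Method | Queries |
|---|---|
| Shao [1], read as above | $(M/\mu)^3/\epsilon^4$ |
| Optimal solver for a block-encoding of $A/M$ [5] | $M/\mu$ |
| Optimal solver for entry queries [6] | $\kappa\sqrt M$ |
| Successive solves with the two Gram factors of $A$, by [7,8] | $\sqrt{\kappa M/\mu}$ |
| **Theorem 1** | $\sqrt{M/\mu}$ |
| **Lower bound (proposition 1)** | $\min\{M,\sqrt{M/\mu}\}$ |

Since $A$ has unit diagonal, $1/\mu\le\kappa\le M/\mu$. So theorem 1 saves at least a factor $\sqrt\kappa$ over each earlier line.

Two regimes show what this means. If $\|A\|=O(1)$, the cost falls from $\kappa\sqrt M$ to $\sqrt{\kappa M}$. If the samples come from a fixed distribution and a constant ridge is added, then $\kappa$ typically grows linearly in $M$, an obstacle to quantum speedup pointed out by Lowe, Kim and Bondesan [9]. The earlier lines are then all at least $M$, while ours is $\sqrt M$.

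Positive definiteness alone cannot explain the gain. Orsucci and Dunjko [10] showed that positive definite systems need $\Omega(\kappa)$ queries in general. Their $\sqrt\kappa$ algorithms require extra conditions, including conditions on the right-hand side, whereas we allow every $\mathbf r$. We also need no spatial ordering of the samples, unlike the hierarchical encodings of [11].

### 1.2 Radial basis function networks

The training set consists of pairs $(\mathbf x^{(t)},r_t)\in\mathbf R^N\times\mathbf R$ for $t=1,\dots,M$, with $M\ge4$ and $\mathbf r\ne0$. A network with centers $\mathbf m^{(j)}$ computes $\sum_jw_j\phi(\|\mathbf x-\mathbf m^{(j)}\|)$. Its matrix is $A_{tj}=\phi(\|\mathbf x^{(t)}-\mathbf m^{(j)}\|)$ and its weight vector is $\mathbf w=A^+\mathbf r$, where $A^+$ is the pseudoinverse. As in [1], the centers are of *type I* if they are the samples, and of *type II* if they come from K-means.

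We call $\phi$ positive definite if all matrices $(\phi(\|\mathbf x^{(s)}-\mathbf x^{(t)}\|))_{s,t}$ are positive semidefinite, and we normalize $\phi(0)=1$. The main example is the Gaussian $\phi(d)=e^{-d^2/2\sigma^2}$.

The pairs take values in a known finite set, such as the fixed-point numbers of a given length. A *query* is the map

$$|t\rangle|a\rangle\mapsto|t\rangle|a\oplus(\mathbf x^{(t)},r_t)\rangle. \tag{1.2}$$

It amounts to reading $N+1$ words from a qRAM that holds the data. The algorithms of [1] use their qRAM only to prepare the amplitude encodings $|\mathbf x^{(t)}\rangle$. For large $N$, (1.2) is a more expensive operation, and we account for $N$ in section 2.4.

To *train* the network is to output a state within trace distance $\epsilon\le1/2$ of $|\mathbf w\rangle$. The notation $\widetilde O$ hides polylogarithmic factors in all parameters and, in gate counts, polynomial factors in the word length. The standard subroutines we use are stated in appendix A.

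### 1.3 Basic idea of the quantum algorithms

For type I, we turn each training pair into one linear constraint. The constraints determine a state $\psi$, and one component of $\psi$ gives the weights. This is a kernel formulation of (1.1) in the spirit of [12,13], and we combine it with spectral gap amplification [14]. The useful component may have probability only about $1/\kappa$, so amplifying it would cost a factor $\sqrt\kappa$.

We avoid this factor by preparing about $\kappa$ copies of $\psi$ together. Once a training pair has been read, its constraint can be tested on every copy, and the joint test has the same gap bound as the test on one copy (lemma 1). We then turn on the labels gradually. The cost of following this path is controlled by the norm of the weight vector (lemma 2). As a result, all the copies together cost $\widetilde O(\sqrt{M/\mu})$ queries.

Letting one query serve many partial solutions was suggested by Belovs' $k$-distinctness algorithm [15]. Other ways to share a cost among copies appear in [16,17]. Lemma 2 uses a pair of witnesses, as in the effective spectral gap method [18]. It is related to the composition of transducers [19] and their use in annealing [20].

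For type II, the argument is shorter and combines two known tools. We precondition with the spectral approximation of Apers and Gribling [21]. We then store the heavy rows classically, as Hamoudi [16] does for the heavy entries of a vector.

## 2 Training RBF networks with type I centers

### 2.1 Testing many copies with one query

Let $v_1,\dots,v_M$ be linearly independent vectors in a finite-dimensional space $\mathcal H$, with $\|v_t\|^2\le3$. Let $W$ be the matrix with these columns and $P$ the projector onto $\ker W^\dagger$. Put $P_t=I-v_tv_t^\dagger/\|v_t\|^2$. For $k\ge1$, define a contraction from $\mathcal H^{\otimes k}$ to $\mathbf C^M\otimes\mathcal H^{\otimes k}$ by

$$C=\frac1{\sqrt M}\sum_{t=1}^M|t\rangle\otimes\big(I-P_t^{\otimes k}\big). \tag{2.1}$$

If $v_t$ depends only on $t$ and the $t$-th training pair, then $C$ has a block-encoding with two queries, *for every $k$*. We prepare a uniform $t$, query, record the outcome of the test $P_t^{\otimes k}$ in a flag qubit, and undo the query.

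**Lemma 1** *The projector onto $\ker C$ is $P^{\otimes k}$. The nonzero singular values of $C$ are at least $\sigma_{\min}(W)/\sqrt{3M}$. For every unit vector $\psi\in\mathcal H$,*

$$\|(C^\dagger)^+\psi^{\otimes k}\|^2\le3kM\,\|W^+\psi\|^2. \tag{2.2}$$

**Proof.** Each $P_t$ is the identity on $\ker W^\dagger$ and preserves $\operatorname{range}W$. Split $\mathcal H^{\otimes k}$ into $2^k$ orthogonal sectors, according to which of these two subspaces contains each copy. The operator $C^\dagger C=\frac1M\sum_t(I-P_t^{\otimes k})$ preserves every sector, and it vanishes on the range of $P^{\otimes k}$.

In any other sector, some copy $l$ lies in $\operatorname{range}W$. Write $Y_{(l)}$ for an operator $Y$ acting on that copy. Since $P_t^{\otimes k}\preceq(P_t)_{(l)}$, on this sector we have

$$C^\dagger C\succeq\frac1{3M}(WW^\dagger)_{(l)}\succeq\frac{\sigma_{\min}(W)^2}{3M}I.$$

This proves the first two claims. Inversion reverses the order of positive definite operators, so

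$$(C^\dagger C)^+\preceq3M\sum_{l=1}^k\big((WW^\dagger)^+\big)_{(l)}$$

on every sector. Both sides preserve the sectors, so the inequality holds on the whole space. Its expectation in $\psi^{\otimes k}$ is (2.2). □

### 2.2 Following a path of kernel vectors

The next lemma crosses a path of $n$ states in $O(n)$ steps. It assumes no spectral gap and no knowledge of the overlaps.

**Lemma 2** *Let $n\ge2$ be even, let $C_0,\dots,C_n:\mathcal G\to\mathcal G'$ be contractions, and let $\Psi_j\in\ker C_j$ be unit vectors. Assume that*

*(a) the overlaps $c_j=\langle\Psi_j,\Psi_{j+1}\rangle$ satisfy $0<c_0\le c_1\le\dots\le c_{n-1}$;*

*(b) for $|i-j|=1$, the component of $\Psi_i$ orthogonal to $\Psi_j$ equals $C_j^\dagger\xi$ for some $\xi$ with $\|\xi\|\le1/8$.*

*Then a circuit depending only on $n$, with $O(n)$ calls to a block-encoding of $\sum_j|j\rangle\langle j|\otimes C_j$, block-encodes an operator $T$ on $\mathcal G$ with $|\langle\Psi_n,T\Psi_0\rangle|\ge1/4$.*

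*Moreover, suppose subspaces $\mathcal G_0,\mathcal G_0'$ satisfy $C_j\mathcal G_0\subseteq\mathcal G_0'$ and $C_j^\dagger\mathcal G_0'\subseteq\mathcal G_0$ for all $j$. Then $T\mathcal G_0\subseteq\mathcal G_0$, whether or not (a) and (b) hold.*

**Proof.** *The circuit.* Put $\tau=1/(5\sqrt n)$. Let $\tau_0=\tau_n=\tau$, and $\tau_j=1$ otherwise. Consider vectors $h=(h_0,\dots,h_n)$ with even slots in $\mathcal G$ and odd slots in $\mathcal G'$, and define

$$(Bh)_j=\begin{cases}C_jh_j,&j\text{ even},\\ \tau_{j+1}h_{j+1}-\tau_{j-1}h_{j-1}-C_j^\dagger h_j,&j\text{ odd}.\end{cases} \tag{2.3}$$

Thus $B$ is the sum of a block-diagonal contraction and two known weighted shifts. Hence $B/3$ has a block-encoding with $O(1)$ calls.

Let $d=150n+1$ and $p(x)=\sin(d\arcsin x)/(dx)$. Since $d$ is odd, $p$ is an even polynomial of degree $d-1$. It satisfies $p(0)=1$, and on $[-1,1]$ we have $|p(x)|\le1$ and $|xp(x)|\le1/d$. By (A1), $Q=p(\sqrt{B^\dagger B}/3)$ has a block-encoding with $O(n)$ calls. It fixes $\ker B$, and

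$$\|Q\|\le1,\qquad\|QB^\dagger\|\le3/d. \tag{2.4}$$

Let $T$ be the block of $Q$ from slot $0$ to slot $n$. The last claim of the lemma follows because $B^\dagger B$ preserves $\mathcal G_0\oplus\mathcal G_0'\oplus\dots\oplus\mathcal G_0$.

*Rescaling the path.* By (b), $c_j^2\ge63/64$, so $c_0\ge0.99$. Define $\alpha_0=1$ and $\alpha_j\alpha_{j+1}c_j=1$. For even $j>0$, (a) gives

$$\alpha_j=\frac{c_0c_2\cdots c_{j-2}}{c_1c_3\cdots c_{j-1}}\in[c_0,1].$$

For odd $j$ it follows that $\alpha_j\le c_0^{-2}<1.03$. Put $F_j=\alpha_j\Psi_j$ and $F_{-1}=F_{n+1}=0$. By (b), there are vectors $\xi_j$ with $\|\xi_j\|\le1$ such that

$$F_{j+1}-F_{j-1}=C_j^\dagger\xi_j+\rho_j\Psi_j,\qquad\rho_j=\langle\Psi_j,F_{j+1}-F_{j-1}\rangle. \tag{2.5}$$

The recursion for $\alpha_j$ gives $\rho_0=1$, $\rho_n=-1/\alpha_n$, and $\rho_j=0$ for $0<j<n$.

*Two witnesses.* Let $s$ be $\Psi_0$ placed in slot $0$, let $f$ be $\Psi_n$ placed in slot $n$, and write $\alpha=\alpha_n$.

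First take $h_j=\tau F_j/\tau_j$ for even $j$, and $h_j=\tau\xi_j$ for odd $j$. By (2.5), $Bh=0$. Also $h=s+\alpha f+e$, where $e$ lies in the interior slots and $\|e\|\le\tau\sqrt n=1/5$.

Next take $g_j=\tau_j\xi_j$ for even $j$, and $g_j=F_j$ for odd $j$. Then $\|g\|\le2\sqrt n$. For odd $j$, $(B^\dagger g)_j=-C_jF_j=0$. For even $j$,

$$(B^\dagger g)_j=\tau_j\big(C_j^\dagger\xi_j+F_{j-1}-F_{j+1}\big)=-\tau_j\rho_j\Psi_j.$$

Hence $B^\dagger g=-\tau(s-f/\alpha)$. Combining the two witnesses,

$$(1+\alpha^2)s=h-e-\alpha^2\tau^{-1}B^\dagger g.$$

Apply $Q$ and take the inner product with $f$. By (2.4),

$$(1+\alpha^2)|\langle f,Qs\rangle|\ge\alpha-\frac15-\frac{6\sqrt n}{\tau d}\ge0.59.$$

Since $\alpha\le1$, this gives $|\langle\Psi_n,T\Psi_0\rangle|\ge1/4$. □

### 2.3 Training the network

Let $\phi$ be positive definite. On the finite set of possible samples, fix real unit vectors $\varphi(\mathbf x)$ in a space $\mathcal F$ with $\langle\varphi(\mathbf x),\varphi(\mathbf x')\rangle=\phi(\|\mathbf x-\mathbf x'\|)$. This choice does not depend on the data. Then $A=\Phi^\dagger\Phi$, where $\Phi$ has columns $\varphi(\mathbf x^{(t)})$.

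From now on $\mu\in(0,1]$ is a given number, and the assumption $A\succeq\mu I$ is used only in step 4. Let $\Lambda\le M$ be a known upper bound on $\|A\|$. The choice $\Lambda=M$ is always valid. Put $k=\lceil\Lambda/\mu\rceil+1$, and let $n$ be the least even integer with $n\ge10\sqrt{M/\mu}$.

One copy lives in $\mathcal H=\mathbf Ce_0\oplus\mathcal F\oplus\mathcal U$, where $e_0$ is a unit vector and $\mathcal U=\mathbf C^M$ has standard basis $e_1,\dots,e_M$. Let $V$ be the matrix with columns $\varphi(\mathbf x^{(t)})+\sqrt\mu\,e_t$, so that $V^\dagger V=A+\mu I$. For a scale $0<\beta\le1/\|\mathbf r\|_\infty$, define

$$\mathbf b=\beta\mathbf r,\qquad\mathbf y=(A+\mu I)^{-1}\mathbf b,\qquad z=V\mathbf y.$$

The component of $z$ in $\mathcal U$ is $\sqrt\mu\,\mathbf y$, and

$$V^\dagger z=\mathbf b,\qquad\|z\|^2=\mathbf b^T\mathbf y\le(\Lambda+\mu)\|\mathbf y\|^2\le k\mu\|\mathbf y\|^2. \tag{2.6}$$

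For $j=0,\dots,n$, put

$$W_j=V-\frac jn\,e_0\mathbf b^T,\qquad\psi_j=\frac{e_0+(j/n)z}{\|e_0+(j/n)z\|},\qquad\Psi_j=\psi_j^{\otimes k}. \tag{2.7}$$

Column $t$ of $W_j$ depends on the data only through the $t$-th training pair. Its squared norm is at most $1+\mu+b_t^2\le3$. Furthermore,

$$W_j^\dagger W_j=A+\mu I+\frac{j^2}{n^2}\mathbf b\mathbf b^T\succeq\mu I,\qquad W_j^\dagger\Big(e_0+\frac inz\Big)=\frac{i-j}n\,\mathbf b. \tag{2.8}$$

Let $C_j$ be the operator (2.1) built from $W_j$. Then $\sum_j|j\rangle\langle j|\otimes C_j$ has a block-encoding with two queries.

The space $\mathcal W=\mathbf Ce_0\oplus\operatorname{range}V$ has dimension $M+1$. It contains the $M$ independent columns of $W_j$, and also $\psi_j$, which is orthogonal to them. By lemma 1,

$$\text{the projector onto }\ker C_j\text{ acts on }\mathcal W^{\otimes k}\text{ as }|\Psi_j\rangle\langle\Psi_j|. \tag{2.9}$$

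A *run* with scale $\beta$ consists of four steps. It is abandoned as soon as a block-encoding flag or a measurement reports failure.

**Step 1.** Prepare $\Psi_0=e_0^{\otimes k}$ and apply the operator $T$ of lemma 2.

**Step 2.** Apply the projector onto $\ker C_n$.

**Step 3.** Measure which copies lie in $\mathcal U$. Continue if exactly one does, and keep that copy.

**Step 4.** Apply $(I+\mu A^{-1})/5$ to it and output the result.

We first analyze a run with exact operators.

*A completed run is correct for every $\beta$.* The subspaces $\mathcal G_0=\mathcal W^{\otimes k}$ and $\mathcal G_0'=\mathbf C^M\otimes\mathcal W^{\otimes k}$ satisfy the last condition of lemma 2. So the state after step 1 lies in $\mathcal W^{\otimes k}$. By (2.9), the state after step 2 is $\Psi_n$. Step 3 leaves $|\mathbf y\rangle$. Finally, $(I+\mu A^{-1})\mathbf y=A^{-1}\mathbf b=\beta\mathbf w$.

*A good scale succeeds with constant probability.* Call $\beta$ good if

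$$\frac18\le k\mu\|\mathbf y\|^2\le\frac12. \tag{2.10}$$

We check the hypotheses of lemma 2 for such a $\beta$. With $\theta_j=\arctan(j\|z\|/n)$, the overlaps are $c_j=\cos^k(\theta_{j+1}-\theta_j)$. The arctangent is concave on $[0,\infty)$, so (a) holds.

By (2.8), $W_j^\dagger W_j\mathbf y=(1+j^2\|z\|^2/n^2)\mathbf b$. Therefore, for $|i-j|=1$,

$$\|W_j^+\psi_i\|=\|(W_j^\dagger W_j)^{-1}W_j^\dagger\psi_i\|\le\|\mathbf y\|/n. \tag{2.11}$$

Put $\xi=(C_j^\dagger)^+\Psi_i$. Then $C_j^\dagger\xi$ is the projection of $\Psi_i$ onto $(\ker C_j)^\perp$. By (2.9), this is the component of $\Psi_i$ orthogonal to $\Psi_j$. By (2.2), (2.10) and (2.11),

$$\|\xi\|^2\le\frac{3kM\|\mathbf y\|^2}{n^2}\le\frac{3M}{2\mu n^2}<\frac1{64}.$$

So (b) holds. The number of copies has cancelled here, which is why the query count does not depend on $\|A\|$.

Steps 1 and 2 therefore succeed together with probability at least $1/16$. In step 3, each copy is found in $\mathcal U$ independently with probability $\omega=\mu\|\mathbf y\|^2/(1+\|z\|^2)$. By (2.6) and (2.10), $1/12\le k\omega\le1/2$. Exactly one copy is found with probability $k\omega(1-\omega)^{k-1}\ge1/24$. Step 4 succeeds with probability at least $1/25$.

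*Finding a good scale.* Compute $\|\mathbf r\|_\infty$ by (A4), and consider $\beta=2^{-i}/\|\mathbf r\|_\infty$ for $i=0,1,\dots$. At $i=0$ some $|b_t|$ equals $1$. The columns of $V$ have squared norm at most $2$, so (2.6) gives $1\le2\|z\|^2\le2k\mu\|\mathbf y\|^2$. Also $k\mu\|\mathbf y\|^2\le kM/\mu$.

Each increment of $i$ divides $k\mu\|\mathbf y\|^2$ by $4$, so one of the first $O(\log(M/\mu))$ scales is good. We make $O(\log(1/\epsilon))$ runs at each of them and output the result of the first completed run. With probability at least $1-\epsilon/2$, the maximum is found correctly and some run completes.

*Cost and precision.* Step 1 makes $O(\sqrt{M/\mu})$ queries. By lemma 1 and (2.8), the nonzero singular values of $C_n$ are at least $\sqrt{\mu/3M}$. So (A2) implements step 2 to error $\delta$ with $O(\sqrt{M/\mu}\log(M/\mu\delta))$ queries.

For step 4, map $|t\rangle$ to $|t\rangle|\varphi(\mathbf x^{(t)})\rangle$ and project the first register onto the uniform state. This block-encodes $\Phi/\sqrt M$, whose singular values are at least $\sqrt{\mu/M}$. By (A2) we obtain $\frac{\sqrt\mu}2\Phi^+$ at the same cost as step 2. Its product with its adjoint is $\mu A^{-1}/4$, and

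$$\tfrac15I+\tfrac45\cdot\tfrac\mu4A^{-1}=(I+\mu A^{-1})/5.$$

The approximations change the unnormalized output of a run by $O(\delta)$ in trace norm. We take $\delta$ to be a small multiple of $\epsilon$ divided by the number of runs, so that the total change is at most $\epsilon/2$. We have proved the following.

**Theorem 1** *Let $\phi$ be positive definite, let the centers be the $M$ training samples, and suppose $A\succeq\mu I$ for a given $\mu\in(0,1]$. For every dimension $N$ and every $\mathbf r\ne0$, the state $|\mathbf w\rangle$ can be prepared to trace distance $\epsilon$ with*

$$O\Big(\sqrt{\frac M\mu}\,\log^3\frac M{\mu\epsilon}\Big) \tag{2.12}$$

*queries. With step 4 omitted, the same bound holds for the ridge solution $(A+\mu I)^{-1}\mathbf r$, with no assumption on the smallest eigenvalue of $A$.*

**Remark 1** If only a bound $\kappa$ on the condition number is known, we may take $\mu=1/\kappa$, since $\|A\|\ge1$. This gives $\widetilde O(\sqrt{\kappa M})$ queries. There is no conflict with the lower bounds of [6,10], which concern queries to entries or to a block-encoding. A query (1.2) reveals a whole constraint, which can then be used on any number of copies.

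### 2.4 Running time for the Gaussian

Theorem 1 counts queries. We now implement the other operations for the Gaussian, scaled so that $\sigma=1$. The rotation angles in (A1) and (A2) do not depend on the data and are regarded as part of the circuit.

For an integer $L$ and $x\in\mathbf R$, let $|g(x)\rangle$ be the unit vector proportional to

$$\sum_{a\in\mathbf Z,\ |a-\sqrt Lx|\le L}e^{-(a/\sqrt L-x)^2}|a\rangle.$$

We have $(u-x)^2+(u-x')^2=\frac12(x-x')^2+2(u-\frac{x+x'}2)^2$. Poisson summation gives, uniformly in $c$,

$$\sum_{a\in\mathbf Z}e^{-2(a/\sqrt L-c)^2}=\sqrt{\pi L/2}\,\big(1+O(e^{-\pi^2L/2})\big).$$

The truncation changes each normalized vector by $e^{-\Omega(L)}$. Hence $\langle g(x)|g(x')\rangle=e^{-(x-x')^2/2}\pm e^{-\Omega(L)}$.

Take $\varphi(\mathbf x)=g(x_1)\otimes\dots\otimes g(x_N)$ with $L=\Theta(\log(MN/\mu\epsilon))$. The resulting Gram matrix $A'$ satisfies $\|A'-A\|\le\mu\epsilon/4$. Thus $A'\succeq\frac\mu2I$ and $\|A'^{-1}\mathbf r-\mathbf w\|\le\frac\epsilon2\|\mathbf w\|$. The proof of theorem 1 uses only that the features are unit vectors, so we apply it to $A'$ with parameters $\mu/2$ and $\epsilon/2$. In steps 1 and 2, the only gates that touch the copies are the tests $P_t^{\otimes k}$. There are two ways to implement them.

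*Separate copies.* Store each copy as a tag naming the summand of $\mathcal H$, an index register, and $N$ coordinate registers. After a query, distribute $j$, $t$ and the training pair to all copies by trees of CNOT gates. A normalized column of $W_j$ is prepared by rotating the tag and then preparing the index or the $N$ coordinate states in parallel. To apply the test, undo this preparation on every copy, record whether no copy is all zero, and redo the preparation. This has depth $\widetilde O(1)$ and uses $\widetilde O(kN)$ qubits.

*Occupation numbers.* Now let $N$ be fixed. We allow quantum random access gates, which swap a work qubit with an addressed memory qubit, as in [22]. The initial state and all the tests are invariant under permutations of the copies. We may therefore store, for each basis vector of $\mathcal H$, only the number of copies that occupy it. Initially the register of $e_0$ holds $k$ and all others hold $0$. This memory is sparse and can be compressed as in [23].

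A column of $W_j$ has at most $(2L+1)^N+2=\widetilde O(1)$ nonzero entries. So $\widetilde O(1)$ rotations of pairs of basis vectors take it to a multiple of a single basis vector. After these rotations, $P_t^{\otimes k}$ is the test that one occupation number is zero.

Rotating two basis vectors in every copy acts only on their occupation numbers $n_1,n_2$. It acts by the irreducible representation of $SU(2)$ of dimension $n_1+n_2+1\le k+1$. Iyer, Jain, Jordan and Somma [24, theorem 1.1] implement this representation, in the occupation basis and to operator error $\delta$, with $\operatorname{poly}(\log k,\log(1/\delta))$ gates. We compute the description of their circuit reversibly from the angle and from $n_1+n_2$, apply it, and uncompute the description. Each test thus costs $\widetilde O(1)$ gates, with $\delta$ small enough that the errors sum to $O(\epsilon)$.

For step 3, let $n_t$ be the occupation number of $e_t$. We maintain the two counters $\sum_{t\ge1}n_t$ and $\sum_{t\ge1}tn_t$, updating them whenever a register changes. Measure the first counter. If it equals $1$, the second holds the occupied index $t$, and we use it to reset $n_t$ to zero. The part of $\Psi_n$ with exactly one copy in $\mathcal U$ is a product of $|\mathbf y\rangle$ with a state of the registers outside $\mathcal U$. So the second counter is left in the state $|\mathbf y\rangle$. Step 4 acts on this one register.

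Rescaling $\epsilon$ by a constant, we obtain the following.

**Theorem 2** *For the Gaussian of any width, suppose $\mu I\preceq A\preceq\Lambda I$. The network with type I centers can be trained with $\widetilde O(\sqrt{M/\mu})$ queries, made one at a time, and in either of two ways:*

*(i) for every $N$, in circuit depth $\widetilde O(\sqrt{M/\mu})$, which is polylogarithmic in $N$, on $\widetilde O(N\Lambda/\mu)$ qubits;*

*(ii) for fixed $N$, with $\widetilde O(\sqrt{M/\mu})$ elementary and quantum random access gates in total.*

### 2.5 Lower bounds

In all lower bounds $\epsilon\le1/20$. We start from a counting problem.

**Lemma 3** *A string consists of $q$ blocks of length $\ell\ge2$, with $q$ even. Each block has exactly one nonzero entry, equal to $\pm1$. Deciding whether the entries sum to $0$ or to $2$ takes $\Omega(q\sqrt\ell)$ quantum queries.*

**Proof.** Relate a string of sum $0$ to every string obtained by erasing a $-1$ and writing $+1$ at another position of the same block. Every string on either side has at least $q(\ell-1)/2$ partners. Take a related pair and a position at which they differ. The string that is zero there has one partner differing from it at that position, and the other string has $\ell-1$. Now apply (A5). □

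**Proposition 1** *For every $M\ge4$ and $\mu\le1/2$, there is a positive definite radial function on $\mathbf R$ for which training under the promise $A\succeq\mu I$ takes $\Omega(\min\{M,\sqrt{M/\mu}\})$ queries.*

**Proof.** Let $q$ be the largest even integer not exceeding $\min\{1/\mu,M/2\}$. Put $\ell=\lfloor M/q\rfloor$ and $S=M+1$. Define

$$\phi(x)=\Big(\frac1q\sum_{a=1}^q\cos\frac{2\pi ax}{(q+1)S}\Big)\Big(\frac1S\sum_{a=0}^{S-1}\cos\frac{2\pi ax}S\Big).$$

This is a convex combination of cosines, so it is positive definite and $\phi(0)=1$.

Pad a string from lemma 3 with zeros to length $M$ and use it as $\mathbf r$. If entry $t$ is the nonzero entry of block $j$, set $x^{(t)}=jS$. Otherwise set $x^{(t)}=t$. The second factor of $\phi$ vanishes at integers not divisible by $S$. Hence $A$ is the direct sum of an identity matrix and the block

$$(1+1/q)I-\mathbf 1\mathbf 1^T/q$$

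on the $q$ nonzero entries. Its smallest eigenvalue is $1/q\ge\mu$.

The vector $\mathbf w$ is supported on this block. It is proportional to $\mathbf r$ if the sum is $0$, and to $\mathbf r+2\cdot\mathbf 1$ if the sum is $2$. Measure $|\mathbf w\rangle$ and query the label of the outcome. The label is $+1$ with probability $1/2$ in the first case, and at least $9/10$ in the second. So $O(1)$ trainings solve the problem of lemma 3, which needs $\Omega(\sqrt{qM})$ queries. □

**Proposition 2** *For the Gaussian, training takes $\Omega(\sqrt M)$ queries even if $A\succeq0.49I$, $\kappa<4$, $N=M$, and $\mathbf r$ and all the norms $\|\mathbf x^{(t)}\|$ are known. The same holds for queries that prepare the states $|\mathbf x^{(t)}\rangle$.*

**Proof.** We reduce from deciding whether one of the indices $2,\dots,M$ is marked, given that at most one is. This takes $\Omega(\sqrt M)$ queries [25].

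Let $\sigma=1$, $R^2=\ln(1000M)$ and $\mathbf r=e_1$. Put $\mathbf x^{(t)}=Re_t$ for unmarked $t$. For a marked $j$, put $\mathbf x^{(j)}=R(\cos\theta\,e_1+\sin\theta\,e_j)$, where $R^2(1-\cos\theta)=\ln2$. Either kind of query is simulated with $O(1)$ search queries.

If $j$ is marked, then $A_{1j}=A_{j1}=1/2$. All other off-diagonal entries equal $1/(1000M)$. So the spectrum lies in $[0.49,1.51]$. Up to trace distance $0.003$, the state $|\mathbf w\rangle$ is $|1\rangle$ if nothing is marked and $(2|1\rangle-|j\rangle)/\sqrt5$ otherwise. Measuring $O(1)$ outputs distinguishes the two cases. □

**Remark 2** Proposition 2 rules out [1, theorem 3] with the ordinary condition number. For the queries (1.2), the argument also works with $N=1$: space the samples widely on a line and move the marked one near $x^{(1)}$. So the power of $M$ in theorem 2(ii) is optimal.

## 3 Training RBF networks with type II centers

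### 3.1 Training the network

Suppose the $K$ centers have been computed as classical vectors, for example by q-means [26]. We do not count the cost of clustering. This differs from [1], which works from a quantum state describing the clusters.

One query now gives a row of the $M\times K$ matrix $A$ and its label. We assume that $A$ has full column rank and condition number at most $\kappa$, and that $\|A\mathbf w\|\ge\eta\|\mathbf r\|$, with $\kappa$ and $\eta$ known. The quality of fit $\eta$ is the usual extra parameter of quantum least squares [7]. Put $k=\lceil\sqrt K\kappa/\eta\rceil$. If $k>M$ we read all the data, so assume $k\le M$.

**Step 1.** Find a classical matrix $H$ with $H/4\preceq A^TA\preceq H$. By [21, theorem 3.1], $\widetilde O(\sqrt{KM})$ row queries give, with high probability, a matrix $H'$ with $0.9H'\preceq A^TA\preceq1.1H'$. We repeat this $O(\log(1/\epsilon))$ times, keep an output that is spectrally within a factor $11/9$ of a majority of the outputs, and rescale it. Put $G=H^{-1/2}$ and $U=AG$. The singular values of $U$ lie in $[1/2,1]$, and

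$$\mathbf w=GU^+\mathbf r,\qquad\|G\|\le1/\sigma_{\min}(A). \tag{3.1}$$

**Step 2.** By (A4), find $\bar r$ with $\|\mathbf r\|\le\bar r\le2\|\mathbf r\|$. Let $\mathbf u_t^T$ be row $t$ of $U$, and put $s_t=\|\mathbf u_t\|^2/K+r_t^2/\bar r^2$. Since $\sum_ts_t\le2$, at most $2k$ indices have $s_t>1/k$. Find and store all of them with $\widetilde O(\sqrt{kM})$ queries. We now know every $\bar s_t=\max\{s_t,1/k\}$, and their sum $S$ is at most $3M/k$.

**Step 3.** Prepare $\sum_t\sqrt{\bar s_t/S}\,|t\rangle$, which takes no queries. Controlled on $t$, apply a block-encoding of the row $\mathbf u_t^T/\sqrt{K\bar s_t}$, whose norm is at most $1$. This block-encodes $U/\sqrt{KS}$ with two queries. By (A2), $U^+/4$ then costs $\widetilde O(\sqrt{KS})$ queries.

The same construction with the scalars $r_t/(\bar r\sqrt{\bar s_t})$ gives the vector $\mathbf r/(\bar r\sqrt S)$. By (A3), $|\mathbf r\rangle$ costs $\widetilde O(\sqrt S)$ queries.

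**Step 4.** Apply $U^+/4$ and then $G/\|G\|$ to $|\mathbf r\rangle$. By (3.1), the result is a multiple of $\mathbf w$ with norm

$$\frac{\|\mathbf w\|}{4\|G\|\|\mathbf r\|}\ge\frac{\sigma_{\min}(A)\,\|A\mathbf w\|}{4\|A\|\,\|\mathbf r\|}\ge\frac\eta{4\kappa}.$$

Amplify it by (A3).

Running each subroutine with error polynomially small in $\epsilon\eta/\kappa$ costs only logarithmic factors. The total number of queries is $\widetilde O(\sqrt{KM}+\sqrt{kM}+(\kappa/\eta)\sqrt{KM/k})$. Substituting $k$ gives the following.

**Theorem 3** *Let $K$ centers be given classically. Suppose $A$ has full column rank and condition number at most $\kappa$, and $\|A\mathbf w\|\ge\eta\|\mathbf r\|$. Then $|\mathbf w\rangle$ can be prepared to trace distance $\epsilon$ with*

$$\widetilde O\big(\sqrt{KM}+K^{1/4}\sqrt{\kappa M/\eta}\big) \tag{3.2}$$

*queries.*

Compared with [1, theorem 2], $\kappa^3$ becomes $\sqrt\kappa$, the factor $\epsilon^{-5}$ becomes polylogarithmic, and $\kappa(X)$ disappears. General least-squares solvers such as [7] are linear in $\kappa$.

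### 3.2 Lower bound

**Proposition 3** *Let $\kappa\ge5$, and let $M\ge16$ be divisible by $4$. For the Gaussian with $K=N=2$ and $\eta=1/2$, training takes $\Omega(\min\{M,\sqrt{\kappa M}\})$ queries. This holds even if the given centers are a fixed point of the K-means iteration.*

**Proof.** Let $q$ be the largest even integer not exceeding $\min\{(\kappa-1)/2,M/8\}$. Take a string from lemma 3 with $\ell=\lfloor M/4q\rfloor$, padded to length $M/4$, and let $s\in\{0,2\}$ be its sum. Let $\sigma=1$ and $\mathbf m^{(1)},\mathbf m^{(2)}=(\pm h,0)$, where $e^{-2h^2}=\rho=q/(q+1)$.

Each entry of the string produces two samples. An entry $\pm1$ puts both at $\mathbf m^{(1)}$, with label $2\pm1$. A zero entry puts them at $\mathbf m^{(1)}\pm(0,\sqrt{\ln M})$, with label $0$.

The other $M/2$ samples are fixed. Of these, $2q$ lie at $\mathbf m^{(2)}$ with label $2$. The rest are split equally between $\mathbf m^{(2)}\pm(0,\sqrt{\ln M})$, with label $0$. Each center is then the mean of the samples nearest to it.

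Write $\Gamma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. Every row of $A$ is a row of $\Gamma$ multiplied by $1$ or $M^{-1/2}$. Hence, for some $D\in[2q,2q+1]$,

$$A^TA=D\Gamma^2,\qquad D\Gamma\mathbf w=(4q+2s,\,4q)^T.$$

The condition number of $A$ is $(1+\rho)/(1-\rho)=2q+1\le\kappa$. Also $\|A\mathbf w\|^2\ge32q^2/D\ge12q$ and $\|\mathbf r\|^2\le26q$, so $\eta=1/2$ is valid.

Finally, $\mathbf w$ is proportional to $(1,1)$ if $s=0$ and to $(1,0)$ if $s=2$. So $O(1)$ trainings determine $s$, and lemma 3 gives the bound $\Omega(\sqrt{qM})$. □

## 4 Conclusions

With the samples as centers, an RBF network can be trained with $\widetilde O(\sqrt{M/\mu})$ queries, whatever the labels and the largest eigenvalue. Together with the option of reading all the data, this settles the query complexity for the class of positive definite radial functions, up to logarithms. The algorithm uses only that each unit feature vector is determined by one sample. It therefore applies equally to kernel ridge regression and to the weights of Gaussian process regression. For two given K-means centers and constant quality of fit, the complexity is $\min\{M,\sqrt{\kappa M}\}$ up to logarithms.

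Three questions remain open. First, for the Gaussian with type I centers we have proved the power of $M$ optimal but not the power of $\mu$, because proposition 1 uses a different radial function. Second, in high dimension our gain is in queries and depth, and we do not know whether it extends to the total number of gates. Third, we do not know the best dependence on $K$ in theorem 3.

## Appendix A: Brief overview of the standard tools

A *block-encoding* of a contraction $C$ is a unitary that has $C$ as the block selected by flag qubits. Applying it to a unit vector $\psi$ and measuring the flags produces $C\psi/\|C\psi\|$ with probability $\|C\psi\|^2$. Calls may be controlled or inverted. Adjoints, products and convex combinations of block-encoded operators can be block-encoded with one call to each. These facts and (A1)-(A3) are from [27].

**(A1)** Let $p$ be a real even polynomial of degree $d$ with $|p|\le1$ on $[-1,1]$. Then $p(\sqrt{C^\dagger C})$ has a block-encoding with $O(d)$ calls.

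**(A2)** Suppose the nonzero singular values of $C$ are at least $\gamma$, where $0<\gamma\le1/2$. Then the projector onto $\ker C$ and the operator $\frac\gamma2C^+$ can each be block-encoded to error $\delta$ with $O(\gamma^{-1}\log(1/\gamma\delta))$ calls.

**(A3)** Suppose a circuit produces a flagged vector of norm at least $a$. Then the normalized vector can be prepared to error $\delta$ with $O(a^{-1}\log(1/\delta))$ calls.

**(A4)** The following hold with failure probability $\delta$ [28,29]. The value $\|\mathbf r\|_\infty$ can be found with $O(\sqrt M\log(1/\delta))$ queries. The same cost gives $\|\mathbf r\|$ within a factor $2$, by amplitude estimation on the vector $\mathbf r/(\sqrt M\|\mathbf r\|_\infty)$, whose norm is at least $M^{-1/2}$. If at most $k$ of $M$ items are marked, repeated search finds them all with $O(\sqrt{kM}\log(k/\delta))$ queries.

**(A5)** The adversary bound [30]. Consider a relation between inputs with different answers, in which every input has at least $m$ partners. Let $l_{x,i}$ be the number of partners of $x$ that differ from $x$ at position $i$. Suppose $l_{x,i}\,l_{y,i}\le l$ whenever $x$ and $y$ are related and $x_i\ne y_i$. Then every bounded-error quantum algorithm makes $\Omega(m/\sqrt l)$ queries.
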